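\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\hh}{\widehat{\mathsf{h}}}
\newcommand{\kin}{k_{\mathrm{in}}}
\newcommand{\kout}{k_{\mathrm{out}}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\LW}{L_{\dot W}}

\newtheorem{assumption}{A\hspace{-3pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The 3P-SPIDER algorithm: a short proof of the\\
non-asymptotic convergence bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{3P-SPIDER} is a variance-reduced proximal method for nonconvex
finite sums, in which the gradients are preconditioned and estimated by
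Monte Carlo. We give a short, self-contained proof of the convergence
theorem stated for it by Fort and Moulines in 2021, with the same step
size. The proof uses one variance recursion, the optimality condition of
the proximal step, and one scalar inequality. The first bound of the
theorem is obtained with its original constants, including when the
control variate is refreshed by Monte Carlo. The second is obtained with
smaller constants, after correcting two indices; we show by examples that
it is false without these corrections.
\end{abstract}

\noindent\textbf{Index Terms:} Finite sum optimization, Variance
reduction, Variable metric, Monte Carlo approximation.

\section{Introduction}

We are interested in the stationary points of the composite problem
\begin{equation}\label{eq:problem}
\operatorname{Argmin}_{s\in\Sset} F(s), \qquad F = W+g,
\end{equation}
where $W$ is smooth but need not be convex, and $g$ is convex but need
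not be smooth. The gradient of $W$ is accessible only in preconditioned
form, as an average of $n$ integrals. This situation is met in incremental
versions of the Expectation Maximization (EM) algorithm, for which Fort
and Moulines designed the \texttt{Perturbed Prox-Preconditioned SPIDER}
(\texttt{3P-SPIDER}) \cite{FMem}. In \cite[Theorem~1]{FM} they state two
non-asymptotic bounds, from which they deduce that $O(\sqrt n/\epsilon)$
approximate evaluations are enough to reach accuracy $\epsilon$.

For the proof, \cite{FM} refers to a report in progress. The analysis that
the same authors published later \cite{FMjournal} is the work closest to
ours. It covers a wider setting, with biased oracles for instance, which
we do not address. It studies the conditional bias of the gradient
estimator and builds a Lyapunov inequality tailored to the variable
metric; its proofs take two sections and an appendix. Simpler analyses
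are available when the individual gradients are exact. The estimator and
its variance recursion come from \texttt{SARAH} \cite{sarah} and
\texttt{SPIDER} \cite{spider}; see \cite{lodhi} for a recent exposition
and \cite{FMW} for EM. Proximal versions are analyzed in
\cite{boost,lili}.

This paper proves \cite[Theorem~1]{FM} directly, for all values of the
design parameters. The minibatch error and the Monte Carlo error are
treated as a single centered increment, so no bias has to be computed. The
objective is evaluated only at the iterates, and the metric enters only
through its extreme eigenvalues, so no Lyapunov function has to be
constructed. The whole argument is in Section~\ref{sec:proof}. The second
bound of \cite{FM} contains two shifted indices and does not hold in
general as printed (Section~\ref{sec:remarks}); we prove a sharper form of
the corrected bound.

Most of the ingredients are known. Deriving descent from the optimality
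condition, and then using nonexpansiveness to pass to the stationarity
measure, is the method of Ghadimi, Lan and Zhang \cite{GLZ}. Balancing
errors against increments over a whole inner loop is that of Wang et al.\
\cite{boost}. Weights that vary along the inner loop appear in
\cite{reddi}, where they solve a backward recursion, and linear ones are
used in \cite{zhang}. What we add is the choice \eqref{eq:young}. With it
the increments cancel term by term, and the Monte Carlo error of the
refresh is absorbed without changing the constants.

\medskip\noindent\textbf{Notations.}
We write $[n]^\star=\{1,\dots,n\}$ and $[n]=\{0,\dots,n\}$. The Euclidean
inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$,
and $\|x\|_B^2=\langle Bx,x\rangle$. The function $g$ is extended by
$+\infty$ outside $\Sset$, and $\partial g$ is the subdifferential of this
extension. All maps and kernels are measurable.

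\section{The 3P-SPIDER algorithm}

The assumptions on \eqref{eq:problem} are those of \cite{FM}.

\begin{assumption}\label{A1}
The set $\Sset\subseteq\R^q$ is closed and convex. The function $W$ is
$C^1$ on an open set containing $\Sset$, and $\nabla W$ is $\LW$-Lipschitz
on $\Sset$. The function $g:\Sset\to(-\infty,+\infty]$ is convex, proper
and lower semi-continuous.
\end{assumption}

\begin{assumption}\label{A2}
On $\Sset$ we have $\nabla W(s)=-B(s)\h(s)$, where
$\h=n^{-1}\sum_{i=1}^n\h_i$, each $\h_i$ is $L_i$-Lipschitz, and $B(s)$ is
a symmetric matrix with eigenvalues in
$[v_{\min},v_{\max}]\subset(0,\infty)$.
\end{assumption}

Set $\kappa=v_{\max}/v_{\min}$, and let $L>0$ be any constant such that
$L^2\ge n^{-1}\sum_i L_i^2$. For $\gamma>0$ and a matrix $B$ as in
A\ref{A2}, let $\Prox_{B,\gamma g}(z)$ be the unique minimizer of
$\gamma g+\frac12\|\cdot-z\|_B^2$. Its optimality condition is
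\begin{equation}\label{eq:opt}
p=\Prox_{B,\gamma g}(z)\iff \gamma^{-1}B(z-p)\in\partial g(p).
\end{equation}
For two such pairs $(z,p)$ and $(z',p')$, the monotonicity of $\partial g$
gives $\|p-p'\|_B^2\le\langle B(z-z'),p-p'\rangle$. Hence
$\|p-p'\|_B\le\|z-z'\|_B$, and
\begin{equation}\label{eq:lip}
\|p-p'\|^2\le\kappa\,\|z-z'\|^2 .
\end{equation}

We describe the algorithm in the case covered by \cite[Theorem~1]{FM}. The
inner steps have a constant size $\gamma$; the refresh uses all $n$
indices and does not move the iterate ($\mathcal E_t=0$ and
$\gamma_{t,0}=0$ for all $t$, in the notation of \cite{FM}). The symbol
$\hh_i(s)$ denotes a random approximation of $\h_i(s)$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1} (\texttt{3P-SPIDER} \cite{FM,FMem}).
Set $\hS_{0,\kin}=\hS_\init\in\Sset$. For $t=1,\dots,\kout$:
\begin{enumerate}
\item (Refresh.) Set $\hS_{t,0}=\hS_{t,-1}=\hS_{t-1,\kin}$ and
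$\Sm_{t,0}=n^{-1}\sum_{i=1}^n\hh_i(\hS_{t,-1})$.
\item For $k=0,\dots,\kin-1$, draw a minibatch $\mathcal B_{t,k+1}$ of
$b\le n$ indices uniformly from $[n]^\star$, with or without replacement
and independently of the past, and set
\begin{align}
\Sm_{t,k+1}&=\Sm_{t,k}+\frac1b\sum_{i\in\mathcal B_{t,k+1}}
 \bigl(\hh_i(\hS_{t,k})-\hh_i(\hS_{t,k-1})\bigr),\label{eq:est}\\
\hS_{t,k+1}&=\Prox_{B(\hS_{t,k}),\gamma g}
 \bigl(\hS_{t,k}+\gamma\,\Sm_{t,k+1}\bigr).\label{eq:step}
\end{align}
\end{enumerate}
\end{minipage}}
\end{center}

\section{Convergence in expectation and complexity bounds}

The approximations are Monte Carlo averages with deterministic sample
sizes $m_{t,k}$.

\begin{assumption}\label{A3}
There are functions $\mathcal H_i$ and probability distributions
$\pi_{i,s}$ such that $\h_i(s)=\int\mathcal H_i\,\mathrm d\pi_{i,s}$ and
\[
C_v=2\sup_{s\in\Sset}\frac1n\sum_{i=1}^n
\int\|\mathcal H_i-\h_i(s)\|^2\,\mathrm d\pi_{i,s}<\infty .
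\]
Each occurrence of $\hh_i(s)$ is the average of $\mathcal H_i$ over its
own draws from $\pi_{i,s}$. Given the past and the current minibatch, all
these draws are independent. There are $m_{t,k+1}$ draws per average in
\eqref{eq:est}, and $m_{t,1}$ in the refresh.
\end{assumption}

Stationarity is measured, for $k\in[\kin]^\star$, by
\begin{equation}\label{eq:Delta}
\Delta_{t,k}=\gamma^{-2}\bigl\|\Prox_{B(\hS_{t,k-1}),\gamma g}
\bigl(\hS_{t,k-1}+\gamma\,\h(\hS_{t,k-1})\bigr)-\hS_{t,k-1}\bigr\|^2 .
\end{equation}
By \eqref{eq:opt}, it vanishes exactly when
$0\in(\nabla W+\partial g)(\hS_{t,k-1})$. No step is taken at $k=0$, and
we set $\Delta_{t,0}=0$.

Following \cite{GL,FM}, the algorithm is observed at a time $(\tau,K)$
that is uniform on $[\kout]^\star\times[\kin]$ and independent of the run.
Define
\[
G=\E\Bigl[\frac{\|\hS_{\tau,K}-\hS_{\tau,K-1}\|^2}{\gamma^2}\Bigr],
\qquad
M=\frac{C_v}{b}\,\E\Bigl[\frac{\kin-K}{m_{\tau,K+1}}\Bigr],
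\qquad
\rho=L\sqrt{\frac{\kin}{b}},
\]
where the ratio in $M$ is zero when $K=\kin$.

\begin{theorem}\label{thm}
Under A\ref{A1}, A\ref{A2} and A\ref{A3}, run Algorithm~1 with
$\gamma=v_{\min}/(\LW+2v_{\max}\rho)$. Then
\begin{align}
\frac{v_{\min}^2}{2(\LW+2v_{\max}\rho)}\,G
&\le\frac{F(\hS_\init)-\inf F}{\kout(1+\kin)}
 +\frac{v_{\max}}{2\rho}\,M,\label{eq:first}\\
\E[\Delta_{\tau,K}]&\le(2+\gamma\rho)\,G+3\kappa M.\label{eq:second}
\end{align}
\end{theorem}

Let us compare this with \cite[Theorem~1]{FM}. The step size is the same.
Since $\rho b=L\sqrt{\kin b}$, \eqref{eq:first} is exactly the first bound
of that theorem. Its second bound is, in the present notation,
\[
\Bigl(\frac2\gamma+\rho\Bigr)^{-1}\E[\Delta_{\tau,K}]
\le\gamma(1+\kappa^2\gamma\rho)\,G+\frac{\kappa^2}{\rho}\,M,
\]
that is,
\begin{equation}\label{eq:orig}
\E[\Delta_{\tau,K}]\le(2+\gamma\rho)(1+\kappa^2\gamma\rho)\,G
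+\Bigl(1+\frac2{\gamma\rho}\Bigr)\kappa^2M .
\end{equation}
The choice of $\gamma$ ensures $2\kappa\gamma\rho\le1$. The coefficient of
$M$ in \eqref{eq:orig} is thus at least $5\kappa^2$, and
\eqref{eq:second} implies \eqref{eq:orig}.

Two indices have been corrected in \eqref{eq:orig}: \cite{FM} prints
$B(\hS_{t,k})$ in \eqref{eq:Delta}, and $m_{\tau,K}$ instead of
$m_{\tau,K+1}$ in the second bound. The first change has no effect when
$B$ is constant, and the second can only strengthen the bound when
$m_{t,k}$ is nondecreasing in $k$. Both conditions hold in the logistic
regression experiment of \cite{FM}.

The complexity bounds follow. For $\epsilon\le n^{-1/2}$, take
$b=\kin=\lceil\sqrt n\rceil$, $m_{t,k}=\lceil1/\epsilon\rceil$ and
$\kout=\lceil1/(\sqrt n\,\epsilon)\rceil$. Then $\rho=L$ and
$M\le C_v\epsilon/2$, so $\E[\Delta_{\tau,K}]=O(\epsilon)$ as soon as
$F(\hS_\init)-\inf F$ is finite. The run uses $O(\epsilon^{-1})$ proximal
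steps, $\kout(n+2b\kin)=O(\sqrt n\,\epsilon^{-1})$ approximations $\hh_i$,
and $O(\sqrt n\,\epsilon^{-2})$ Monte Carlo draws.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

Write $N=\kin$. The increments and the errors are
\[
d_{t,k}=\hS_{t,k}-\hS_{t,k-1},\qquad
e_{t,k}=\Sm_{t,k}-\h(\hS_{t,k-1}),\qquad k\in[N],
\]
with $d_{t,0}=0$. We drop the index $t$ inside a fixed outer loop. Set
\[
M_t=\frac{C_v}{b}\sum_{j=0}^{N-1}\frac{N-j}{m_{t,j+1}},
\qquad\text{so that}\qquad
M=\frac1{\kout(1+N)}\sum_{t=1}^{\kout}M_t .
\]
The vectors $d_k$ and $e_k$ are square integrable. Indeed, fix $p$ and
$\xi\in\partial g(p)$. Then $p=\Prox_{B,\gamma g}(p+\gamma B^{-1}\xi)$, so
by \eqref{eq:lip} the proximal maps have linear growth, uniformly in $B$,
and the claim follows by induction from A\ref{A2} and A\ref{A3}.

\begin{lemma}\label{lem}
For $k\in[N]^\star$,
\[
\E\|e_k\|^2\le\frac1b\sum_{j=0}^{k-1}
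\Bigl(L^2\,\E\|d_j\|^2+\frac{3C_v}{2m_{j+1}}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $k\in[N-1]$, and condition on the past before $\mathcal B_{k+1}$ is
drawn. Let $Y_1,\dots,Y_b$ be the summands in \eqref{eq:est}, let
$a_i=\h_i(\hS_k)-\h_i(\hS_{k-1})$, and let $\bar a=n^{-1}\sum_ia_i$. Then
\[
e_{k+1}-e_k=\frac1b\sum_{r=1}^b(Y_r-\bar a).
\]
Each $Y_r$ has mean $\bar a$ and second moment at most
$L^2\|d_k\|^2+C_v/m_{k+1}$. For $r\ne r'$, the mean of
$\langle Y_r-\bar a,Y_{r'}-\bar a\rangle$ is $0$ with replacement, and
$-\sum_i\|a_i-\bar a\|^2/(n(n-1))\le0$ without. So $e_{k+1}-e_k$ is
conditionally centered, and
\[
\E\|e_{k+1}\|^2\le\E\|e_k\|^2
+\frac1b\Bigl(L^2\,\E\|d_k\|^2+\frac{C_v}{m_{k+1}}\Bigr).
\]
Sum these inequalities, starting from
$\E\|e_0\|^2\le C_v/(2nm_1)\le C_v/(2bm_1)$.
\end{proof}

\noindent\textbf{Proof of \eqref{eq:first}.}
We may assume that $F(\hS_\init)-\inf F<\infty$. Let $k\in[N]^\star$ and
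$B=B(\hS_{k-1})$. By \eqref{eq:opt},
$B(\Sm_k-d_k/\gamma)\in\partial g(\hS_k)$. Together with the smoothness of
$W$, this gives
\begin{align*}
g(\hS_k)-g(\hS_{k-1})
 &\le\langle B\Sm_k,d_k\rangle-\frac{v_{\min}}{\gamma}\|d_k\|^2,\\
W(\hS_k)-W(\hS_{k-1})
 &\le-\langle B\h(\hS_{k-1}),d_k\rangle+\frac{\LW}2\|d_k\|^2 .
\end{align*}
Add the two lines. Since
$v_{\min}/\gamma-\LW/2=v_{\min}/(2\gamma)+v_{\max}\rho$, we get
\begin{equation}\label{eq:descent}
\frac{v_{\min}}{2\gamma}\|d_k\|^2
\le F(\hS_{k-1})-F(\hS_k)+\frac{v_{\max}}{2\rho}R_k,
\qquad R_k=2\rho\|d_k\|\bigl(\|e_k\|-\rho\|d_k\|\bigr).
\end{equation}

We claim that $\sum_{k=1}^N\E R_k\le M_t$. For real $x,y$, the number
$2y(x-y)$ is at most $x^2/2$ and at most $x^2-y^2$. Averaging these two
bounds with weights $1-u_k$ and $u_k$ gives
\begin{equation}\label{eq:young}
R_k\le\frac{1+u_k}2\|e_k\|^2-u_k\rho^2\|d_k\|^2,
\qquad u_k=\frac{2(N-k)}{3N}.
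\end{equation}
For $j\in[N-1]$, these weights satisfy
\[
\sum_{k=j+1}^N\frac{1+u_k}2
=(N-j)\Bigl(\frac12+\frac{N-j-1}{6N}\Bigr)\le\frac23(N-j)=Nu_j .
\]
Hence Lemma~\ref{lem} yields, after exchanging the two sums,
\[
\sum_{k=1}^N\frac{1+u_k}2\,\E\|e_k\|^2
\le\sum_{j=0}^{N-1}\frac{Nu_j}{b}
 \Bigl(L^2\,\E\|d_j\|^2+\frac{3C_v}{2m_{j+1}}\Bigr)
=\rho^2\sum_{j=0}^{N-1}u_j\,\E\|d_j\|^2+M_t .
\]
As $d_0=0$ and $u_N=0$, the last sum cancels the negative terms of
\eqref{eq:young}, which proves the claim.

Now sum \eqref{eq:descent} over $k$ and $t$. The values of $F$ telescope,
and taking expectations gives
\[
\frac{v_{\min}}{2\gamma}\sum_{t,k}\E\|d_{t,k}\|^2
\le F(\hS_\init)-\inf F+\frac{v_{\max}}{2\rho}\sum_tM_t .
\]
Dividing by $\kout(1+N)$ gives \eqref{eq:first}. \qed

\medskip\noindent\textbf{Proof of \eqref{eq:second}.}
By \eqref{eq:lip} and \eqref{eq:step}, the proximal point in
\eqref{eq:Delta} lies within $\sqrt\kappa\,\gamma\|e_k\|$ of $\hS_k$.
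Therefore
\[
\Delta_k\le2\gamma^{-2}\|d_k\|^2+2\kappa\|e_k\|^2,\qquad k\in[N]^\star .
\]
By Lemma~\ref{lem},
$\sum_{k=1}^N\E\|e_k\|^2\le\rho^2\sum_{k=1}^N\E\|d_k\|^2+\frac32M_t$.
Summing over $t$ and dividing by $\kout(1+N)$, we obtain
$\E[\Delta_{\tau,K}]\le(2+2\kappa\gamma^2\rho^2)G+3\kappa M$. It remains
to use $2\kappa\gamma\rho\le1$. \qed

\section{Remarks on the original statement}\label{sec:remarks}

This section is not used in the proof. It explains how the statement of
\cite{FM} has been read, and why the two corrections are needed.

\medskip\noindent\textbf{Conventions.}
The constant $L$ is not defined in \cite{FM}; our condition allows both
the quadratic mean of the $L_i$, as in \cite{FMW}, and their maximum. At
$K=0$ the ratios in \cite{FM} are of the form $0/0$, and we read them as
$0$. The independence between different averages in A\ref{A3} is what
underlies the variance bound \cite[Eq.~(6)]{FM}.

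\medskip\noindent\textbf{The refresh.}
Lemma~\ref{lem}, and hence Theorem~\ref{thm}, clearly remain true if the
refresh is exact or uses more than $m_{t,1}$ draws. The notation of
\cite{FM} also allows the averages of the refresh to be reused as the
subtracted terms of \eqref{eq:est} at $k=0$. This case is covered too. Let
$\xi_i$ be the errors of these averages, $\xi'_r$ the errors of the $b$
new ones, and $c_i$ the multiplicity of $i$ in $\mathcal B_1$. Then
\[
e_1=\sum_{i=1}^n\Bigl(\frac1n-\frac{c_i}b\Bigr)\xi_i
+\frac1b\sum_{r=1}^b\xi'_r .
\]
The terms are orthogonal, and $c_i$ has mean $b/n$ and variance at most
$b/n$. So each of the two sums has second moment at most $C_v/(2bm_1)$.
This gives Lemma~\ref{lem} for $k=1$, and the recursion for $k\ge1$ is
unchanged.

The condition $b\le n$ is automatic without replacement, and is not needed
for an exact or a reused refresh. For an independent refresh, $b/n$ cannot
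be arbitrary. Take $\Sset=\R$, $W=g=0$, $B=L=\LW=1$,
$n=\kin=\kout=m_{1,1}=1$, and $\mathcal H_1$ standard Gaussian under every
$\pi_{1,s}$. As $b\to\infty$, the left side of \eqref{eq:first} tends to
$1/4$ and the right side to $0$.

\medskip\noindent\textbf{The two indices.}
Let $n=b=\kout=1$, $\Sset=[0,1]$, $\hS_\init=0$, $W=0$, $\h_1=0$ and
$B(s)=\max(1,10-90s)$, so that $\kappa=10$. Fix any $L,\LW>0$, let
$\gamma$ be as in Theorem~\ref{thm}, and set $g(s)=-s/\gamma$. Then
$\Prox_{B,\gamma g}(z)$ is the projection of $z+1/B$ onto $[0,1]$. Since
$\gamma\rho\le1/20$, the coefficient of $G$ in \eqref{eq:orig} is less
than $13$.

\emph{(i) The metric.} Take $\kin=1$ and $\mathcal H_1=0$, so that $C_v=0$
and $\hS_{1,1}=0.1$. With $B(\hS_{1,1})=1$ in \eqref{eq:Delta} we would
have $\gamma^2\Delta_{1,1}=1$, and \eqref{eq:orig} would give
$1\le13\times0.01$.

\emph{(ii) The sample size.} Take $\kin=2$, $m_{1,2}=1$ and
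$\mathcal H_1(z)=z/\gamma$. Let $\pi_{1,0}=\delta_0$, and
$\pi_{1,s}=0.99\,\delta_{-1}+0.01\,\delta_{99}$ for $s>0$. Again
$\hS_{1,1}=0.1$, while $\hS_{1,2}$ equals $0.1$ with probability $0.99$
and $1$ otherwise. Thus $\E[d_{1,1}^2+d_{1,2}^2]\le0.02$, whereas
$\gamma^2\Delta_{1,2}=0.81$ with either metric. With $m_{\tau,K}$ in place
of $m_{\tau,K+1}$, the quantity $M$ would not involve $m_{1,2}$ and would
tend to $0$ as $m_{1,0},m_{1,1}\to\infty$. Then \eqref{eq:orig} would give
$0.81\le13\times0.02$.

\end{document}
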